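# On Convex Penalties for Predictive Regression: The Exponential Price of Uniform Variable Selection among Independent Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The plain and standardized LASSO select variables poorly when predictors are persistent. This paper asks whether a better convex penalty could succeed. The penalty may be any convex function, chosen with full knowledge of the predictors but not of the response. We require exact selection with probability 3/4, conditionally on the predictors and uniformly over the coefficients, and study the smallest in-sample error of fit compatible with this requirement. Errors are Gaussian throughout.

With $p\le n/4$ independent Gaussian random walks, the smallest error over all sufficiently strong signals lies between $e^{cp}$ and $e^{Cp}$ with high probability. The adaptive LASSO attains $O(p^{3/2})$. If the nonzero coefficients lie between $n^{-\delta_2}$ and $n^{-\delta_1}$ in size, with $0\le\delta_1<\delta_2<1$, and $p=n^{o(1)}$ diverges, there is a phase transition: the error is at most $n^{o(1)}$ for $p\ll\log n$ and equals $n^{\delta_2-\delta_1+o(1)}$ for $p\gg\log n$.

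The lower bounds come from the length of sequences of orthogonal projections. For i.i.d. Gaussian predictors and $s\le n/16$ active coefficients of unrestricted size, the same method gives an error exponential in $s/\sqrt n$. Thus the LASSO's square-root barrier to uniform selection extends to all convex penalties.

**Key words:** adaptive LASSO, cointegration, convex regularization, unit root, variable selection

**JEL code:** C22, C52, C55

## 1 Introduction

A forecaster of returns or macroeconomic aggregates usually holds a pool of persistent candidate predictors. She would like one procedure to say which of them matter and to fit the conditional mean well. Penalized least squares with a convex penalty is the standard tool for this purpose.

Lee and Shi (2018) ask whether one tuning parameter can handle persistent predictors. They find that the plain and the standardized LASSO generally fail to select consistently, even when all predictors are pure unit roots. They recommend the adaptive LASSO, whose weights are estimated from the response. Later work adds a second adaptive step (Lee, Shi and Gao, 2022) or turns to concave penalties (Chen, Liao, Mei and Shi, 2026).

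These negative findings concern particular penalties. The $\ell_1$ norm treats coefficients one at a time and ignores the sample correlations, which the forecaster observes. A convex penalty tailored to those correlations might therefore repair the LASSO in a single step. We show that it can, and determine the cost. The results below assume Gaussian errors. The first three use a selection criterion that is conditional on the predictors and uniform over the coefficients.

1. With $p\le n/4$ independent random walks, every convex penalty that selects correctly has a worst-case error of fit exponential in $p$. An explicit norm attains an exponential bound for strong enough signals. The error of the adaptive LASSO is polynomial (Theorem 2.1).
2. Suppose the coefficients shrink at different polynomial rates, as in Lee and Shi (2018), and $p=n^{o(1)}$ diverges. The cost is subpolynomial in $n$ when $p\ll\log n$. When $p\gg\log n$ it equals, up to a factor $n^{o(1)}$, the ratio of the largest to the smallest admissible coefficient (Theorem 2.2).
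3. With i.i.d. Gaussian predictors and $s\le n/16$ active coefficients of unrestricted size, the error is at least exponential in $s/\sqrt n$ (Theorem 3.2).
4. One cointegrated pair, with a coefficient of order $n^{-\delta}$ for some $0\le\delta<1/2$, prevents any convex penalty from both selecting and fitting consistently. This holds even pointwise (Theorem 3.4).

The main idea is geometric. Regress a signal on a subset of the predictors, regress the fitted values on another subset, and continue. A penalty that keeps irrelevant variables out must decrease along this path in proportion to the distance travelled. A long path with nearby endpoints therefore forces a steep penalty, and a steep penalty causes bias. The spurious correlations among random walks create exponentially long paths.

**Literature Review** Selection consistency of the LASSO requires an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Vaiter, Peyré and Fadili (2018) give the analogous condition for a given partly smooth convex penalty. Concave penalties avoid such conditions (Fan and Li, 2001; Zhang, 2010; Loh and Wainwright, 2017).

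The closest lower bounds concern prediction or estimation. Zhang, Wainwright and Jordan (2017) treat coordinate-separable penalties on a specially constructed design. Celentano and Montanari (2022) bound the limiting estimation error of convex penalties under i.i.d. Gaussian designs. Bellec (2018) studies the large-signal bias of convex estimators. For persistent predictors, Mei and Shi (2024) derive LASSO convergence rates in high dimension. Chen et al. (2026) show that the LASSO is inconsistent under cointegration, and note that similar arguments apply to ridge and the elastic net. To our knowledge, no earlier result determines the growth of the cost of selection over all design-dependent convex penalties.

We use the cyclic monotonicity of subgradients (Rockafellar, 1966) and the primal-dual witness method (Wainwright, 2009). Paths of repeated projections have been studied in functional analysis, for example by Kopecká and Müller (2014) and Güntürk and Thao (2019). Bounding a unit root Gram matrix through its low frequencies follows Mei and Shi (2024).

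Section 2 treats unit root predictors. Section 3 adds stationary and cointegrated ones. Proofs are in the Appendix.

**Notation** $\|\cdot\|$ is the Euclidean or operator norm, and $[k]=\{1,\dots,k\}$. The columns of the $n\times p$ matrix $X$ are $x_j$. For $A\subset[p]$, $V_A$ is the span of $\{x_j:j\in A\}$ and $P_A$ is the orthogonal projection on it; $P=P_{[p]}$. The extreme eigenvalues of $X'X$ are $\phi_{\min}$ and $\phi_{\max}$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript shows what else a constant depends on.

## 2 Convex Penalties with Unit Roots

Let $\mathcal X$ be the $\sigma$-field containing the information on the predictors. Throughout the paper,

$$y=X\beta+u,\qquad u=\mu+\xi,\qquad \xi\sim N(0,I_n)\text{ independent of }\mathcal X, \tag{1}$$

where $X$ and $\mu$ are $\mathcal X$-measurable and do not depend on $\beta$. The term $\mu$ carries the endogeneity. The main results of this section use the following predictors.

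**Assumption 2.1** *The vectors $e_0,\dots,e_n$ are i.i.d. $N(0,I_p)$ and generate $\mathcal X$. Row $i$ of $X$ is $\sum_{k<i}e_k'$, and $\mu_i=\alpha'e_i$ with $\|\alpha\|\le1$. Also, $n\ge4p$.*

A *convex estimator* is a measurable selection

$$\hat\beta\in\arg\min_{\beta}\ \tfrac12\|y-X\beta\|^2+\rho(\beta), \tag{2}$$

where $\rho:\mathbb R^p\to(-\infty,\infty]$ is a proper convex function. It may depend on $\mathcal X$, on $\mu$ and on the parameter set, but not on $y$. This covers the plain and standardized LASSO, the elastic net, SLOPE, group and generalized LASSO, and convex constraints, with any tuning that does not use $y$.

An estimator *selects on $\Theta$ with error $r$* if

$$\Pr{}_\beta\Big(\operatorname{supp}\hat\beta=\operatorname{supp}\beta\ \text{ and }\ \|X(\hat\beta-\beta)\|\le r\ \Big|\ \mathcal X\Big)\ge\tfrac34\quad\text{for all }\beta\in\Theta. \tag{3}$$

Let $R(\Theta)$ be the infimum of the values $r$ for which some convex estimator satisfies (3). The corresponding mean squared error of fit is $R(\Theta)^2/n$. We use the parameter sets

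$$\Theta(b,\bar b)=\{\beta:\ \text{for each } j,\ \beta_j=0\ \text{ or }\ b\le|\beta_j|\le\bar b\}.$$

### 2.1 The Price of Convexity

**Theorem 2.1** *Suppose Assumption 2.1 holds and $p\ge C$.*

*(a) With probability at least $1-Ce^{-cp}$, $R(\Theta(b,\infty))\ge e^{cp}$ for every $b>0$.*

*(b) With probability at least $1-C/p$,*

$$R(\Theta(b,\infty))\le e^{Cp}\ \text{ for } b\ge e^{Cp}/n,\qquad R(\Theta(b,\bar b))\le Cp^4\,\bar b/b\ \text{ for }\bar b\ge b\ge Cp^4/n.$$

*(c) On the event in (b), a suitably tuned adaptive LASSO selects on $\Theta(b,\infty)$ with error $Cp^{3/2}$ for every $b\ge Cp^4/n$.*

Part (a) holds however large $n$ and $b$ are, so weak signals are not the cause. Nor is fitting hard in itself, since OLS is a convex estimator with error $O_p(p^{3/2})$. The exponential cost arises when one convex penalty must do both jobs.

Predictive regressions have small coefficients. Lee and Shi (2018) model them as $\beta_{0j}/n^{\delta_j}$ with $\delta_j\in[0,1)$. On this scale we obtain the exact exponent.

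**Theorem 2.2** *Suppose Assumption 2.1 holds, $p\to\infty$ and $\log p=o(\log n)$. Fix $0\le\delta_1<\delta_2<1$ and let $\Theta_n=\Theta(n^{-\delta_2},n^{-\delta_1})$. Then*

$$\frac{\log(1+R(\Theta_n))}{\log n}\ \longrightarrow^p\ \begin{cases}0,&\text{if }p/\log n\to0,\\[2pt] \delta_2-\delta_1,&\text{if }p/\log n\to\infty.\end{cases}$$

**Remark 2.3** *Take $\delta_1=1/2$, the order that balances a stationary response against unit root predictors. When $p\gg\log n$, the best convex selector has mean squared error $n^{-2(1-\delta_2)+o(1)}$. This rate becomes arbitrarily slow as $\delta_2$ approaches one. The adaptive LASSO has mean squared error at most $n^{-1+o(1)}$ throughout.*

**Remark 2.4** *Criterion (3) is the usual fixed-design guarantee, and the least favorable $\beta$ depends on the realized predictors. We make no claim for a guarantee of probability 3/4 that averages over $X$. Tuning by cross-validation is also outside (2), because it uses $y$. The constants in our bounds are far from optimal.*

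### 2.2 Lower Bounds from Projection Chains

Call $\beta^0,\dots,\beta^L$ a *projection chain* if, with $f_k=X\beta^k$ and $S_k=\operatorname{supp}\beta^k$,

$$f_{k-1}-f_k\ \perp\ V_{S_k},\qquad k=1,\dots,L.$$

This holds whenever $\beta^k$ is the coefficient vector from regressing $f_{k-1}$ on some subset of the predictors. The *length* of the chain is $\ell=\sum_{k=1}^L\|f_{k-1}-f_k\|$.

**Theorem 2.5** *Suppose (1) holds with any $X$. If a projection chain lies in $\Theta$ and uses $q$ predictors in total, then every convex estimator satisfying (3) has*

$$r\,\|f_0-f_L\|\ \ge\ \ell/2-10q(L+1).$$

*This remains true if (3) asks only for $\operatorname{supp}\hat\beta\subset\operatorname{supp}\beta$.*

**Remark 2.6** *With orthogonal predictors, every chain has length at most $\sqrt p\,\|f_0\|$. Random walks behave differently. After half of them are partialled out, the others resemble i.i.d. predictors observed only about $p$ times, whatever $n$ is. One predictor can then be replaced by a well-chosen group of proxies, and the proxies by $m$ new predictors, with a fixed fraction of the signal surviving. Spreading the signal over $m$ predictors multiplies its $\ell_1$ size by a constant times $\sqrt m$. Repeating this for each new predictor gives exponential length.*

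### 2.3 Penalties That Attain the Bounds

Let $X$ have full column rank. For $0\le i<p$, let $\kappa_i$ be the largest condition number of $X_{A^c}'(I_n-P_A)X_{A^c}$ over sets with $|A|=i$. Put $t_p=1$ and $t_i=6\kappa_it_{i+1}$. Define the norm

$$N(\beta)=\min\Big\{\sum_{A\ne\emptyset}\sqrt{t_0-t_{|A|}}\ \|X\beta^A\|\ :\ \sum_{A\neq\emptyset}\beta^A=\beta,\ \operatorname{supp}\beta^A\subset A\Big\}.$$

This is a latent group LASSO (Jacob, Obozinski and Vert, 2009) over all subsets, with weights adapted to the design. It has exponentially many groups.

**Theorem 2.7** *Let $y=X\beta+u$, where $X$ has full column rank, $\beta\in\Theta(b,\bar b)$, and $u$ is any vector with $\|Pu\|\le\lambda$, for some $\lambda>0$. In each case below, $\operatorname{supp}\hat\beta=\operatorname{supp}\beta$ and $\|X(\hat\beta-\beta)\|\le r$.*

*(a) Take $\rho=\lambda N$ and suppose $b>2\lambda\sqrt{t_0/\phi_{\min}}$. Then $r=2\lambda\sqrt{t_0}$.*

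*(b) Suppose $\zeta:=4\lambda\sqrt{\phi_{\max}}/(b\,\phi_{\min})\le1$, and take the convex penalty*

$$\rho(\beta)=\frac\zeta2\|X\beta\|^2+\sum_j\int_0^{|\beta_j|}\big(\lambda\sqrt{\phi_{\max}}-\zeta\phi_{\min}t\big)_+dt.$$

*Then $r=\lambda\big(1+4\sqrt p\,(\phi_{\max}/\phi_{\min})\,\bar b/b\big)$.*

*(c) Take the adaptive LASSO penalty $2\lambda^2\sqrt{\phi_{\max}/\phi_{\min}}\sum_j|\beta_j|/|\hat\beta_j^{ols}|$, and suppose $b\ge4\lambda\sqrt{p\,\phi_{\max}}/\phi_{\min}$. Then $r=2\lambda$.*

No irrepresentable condition is needed. The penalty in (b) is the MCP of Zhang (2010) plus enough of $\|X\beta\|^2$ to make it convex.

To sum up, a convex penalty can select strong signals on any full-rank design. With random walks, the bias needed to do so uniformly grows exponentially in $p$, until it is limited by the range of the coefficients.

## 3 Convex Penalties with Mixed Roots and Cointegration

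We now allow $p>n$. Let $\Theta_s(b,\bar b)$ consist of the vectors in $\Theta(b,\bar b)$ with at most $s$ nonzero entries.

### 3.1 Mixed roots

**Corollary 3.1** *Suppose (1) holds and $s\le n/4$ columns of $X$ are independent random walks as in Assumption 2.1. The other columns are arbitrary. Then Theorem 2.1(a) and the lower bound in Theorem 2.2 hold with $p$ replaced by $s$ and $\Theta$ by $\Theta_s$.*

### 3.2 Stationary predictors

**Theorem 3.2** *Suppose (1) holds, $X$ has i.i.d. $N(0,1)$ entries, and $1\le s\le\min(p,n/16)$. With probability at least $1-2e^{-n/32}-ne^{-\sqrt n}$,*

$$R(\Theta_s(b,\infty))\ \ge\ \tfrac14\,2^{\,s/(505\sqrt n)}\qquad\text{for every }b>0.$$

**Remark 3.3** *Let $\mu=0$ and let $b$ be large. If $s\le c\sqrt{n/\log p}$, the design is mutually incoherent with high probability, and the plain LASSO satisfies (3) with $r=O(\sqrt{s\log p})$ (Wainwright, 2009). If $s\gg\sqrt n\log n$, Theorem 3.2 shows that every convex selector has superpolynomial error. The threshold is therefore $\sqrt n$ up to logarithms. Concave penalties select under restricted strong convexity, which holds for $s$ up to order $n/\log p$ (Loh and Wainwright, 2017).*

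### 3.3 Cointegrated predictors

Suppose the first two predictors are cointegrated, with residual $v=x_1-x_2$. We need only

$$n/\|v\|^2=O_p(1),\qquad n/\|x_j\|=O_p(1),\qquad x_j'v=O_p(n),\quad j=1,2. \tag{4}$$

These are the standard orders in a triangular system (Phillips, 1991).

**Theorem 3.4** *Suppose (1) and (4) hold, and fix $\delta\in[0,1/2)$. For $j=1,2$, let $\beta^{(j)}$ have $j$th entry $n^{-\delta}$ and all other entries zero. For every sequence of convex estimators and every $r_n=o(\sqrt n)$,*

$$\limsup_{n\to\infty}\ \sum_{j=1}^2\Pr{}_{\beta^{(j)}}\Big(\operatorname{supp}\hat\beta=\{j\},\ \|X(\hat\beta-\beta^{(j)})\|\le r_n\Big)\le1.$$

**Remark 3.5** *These probabilities are unconditional, and the two coefficient vectors are nonrandom. The two models are easy to tell apart, because the distance $n^{-\delta}\|v\|$ between their means diverges. Yet a convex estimator whose mean squared error vanishes does no better at choosing between them than a coin toss.*

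## A Technical Appendix

### A.1 Proofs in Section 2

We first prove the two results that hold for general designs.

**Proof of Theorem 2.5.** Condition on $\mathcal X$. Read indices cyclically, so that $-1$ means $L$, and put $d_k=f_{k-1}-f_k$ for $k=0,\dots,L$. Let $\bar P$ project on the $q$ predictors used.

Under $\beta^k$, the event in (3) has probability at least $0.75$. The event $\langle\xi,d_k\rangle\ge\|d_k\|/2$ has probability at least $0.308$. The event $\|\bar P\xi\|^2>20q$ has probability at most $0.05$. Hence some noise vector $\xi_k$ lies in the first two events and not in the third.

Let $\hat\beta^k$ be the estimate at $y=f_k+\mu+\xi_k$, and let $\varepsilon_k=X\hat\beta^k-f_k$. Then $\varepsilon_k\in V_{S_k}$ and $\|\varepsilon_k\|\le r$. With $h_k=\varepsilon_{k-1}-\varepsilon_k$, the optimality condition for (2) gives

$$\rho(\hat\beta^{k-1})-\rho(\hat\beta^k)\ \ge\ \langle\mu+\xi_k-\varepsilon_k,\ d_k+h_k\rangle.$$

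Sum around the cycle. The left side and the terms in $\mu$ sum to zero, and $-\sum\langle\varepsilon_k,h_k\rangle=\frac12\sum\|h_k\|^2$. Therefore

$$0\ \ge\ \sum_k\langle\xi_k,d_k\rangle-\sum_k\langle\varepsilon_k,d_k\rangle+\sum_k\Big(\langle\bar P\xi_k,h_k\rangle+\tfrac12\|h_k\|^2\Big).$$

The first sum is at least $\ell/2$. In the second, the terms with $k\ge1$ vanish because $d_k\perp V_{S_k}$, and the remaining term is at most $r\|f_0-f_L\|$. Each term of the third sum is at least $-\frac12\|\bar P\xi_k\|^2\ge-10q$. ∎

**Proof of Theorem 2.7.** Let $S=\operatorname{supp}\beta$. Each objective is strictly convex, so it suffices to exhibit a point that meets the optimality condition.

(a) View $N$ as a norm on the column space of $X$. Its dual ball is

$$\mathcal K=\{z\in V_{[p]}:\ \|P_Az\|^2\le t_0-t_{|A|}\ \text{for all }A\}.$$

Define $N_S\ge N$ on $V_S$ in the same way, using only the sets $A\subset S$. Let $f$ minimize $\frac12\|y-f\|^2+\lambda N_S(f)$ over $V_S$. Then $a=(P_Sy-f)/\lambda$ satisfies $\langle a,f\rangle=N_S(f)$ and $\|P_Aa\|^2\le t_0-t_{|A|}$ for $A\subset S$. Put $w=(P-P_S)u/\lambda$. Then $\|w\|\le1$, $w\perp V_S$ and $P(y-f)=\lambda(a+w)$.

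We claim that $a+w\in\mathcal K$. The constraints with $A\subset S$ hold because $P_Aw=0$. Otherwise let $T=A\cap S$ and $i=|T|<|A|$. Any unit vector $v\in V_A\cap V_T^\perp$ has the form $(I_n-P_T)X_{A\setminus T}h$. Since $A\setminus T$ and $S\setminus T$ are disjoint, $\sigma=\operatorname{dist}(v,V_S)$ satisfies $\sigma^2\ge1/\kappa_i$. With $a_\perp=a-P_Ta$, the Cauchy–Schwarz inequality gives

$$\langle v,a+w\rangle^2\le\big(\sqrt{1-\sigma^2}\,\|a_\perp\|+\sigma\big)^2\le\Big(1-\frac{\sigma^2}2\Big)\big(\|a_\perp\|^2+2\big).$$

Maximizing over $v$ and adding $\|P_Ta\|^2$,

$$\|P_A(a+w)\|^2\le\frac{\|P_Ta\|^2}{2\kappa_i}+\Big(1-\frac1{2\kappa_i}\Big)\|a\|^2+2\le t_0-\frac{t_i}{2\kappa_i}+2.$$

The right side equals $t_0-3t_{i+1}+2\le t_0-t_{i+1}\le t_0-t_{|A|}$. This proves the claim.

Since also $\langle a+w,f\rangle=N_S(f)\ge N(f)$, the vector $a+w$ is a subgradient of $N$ at $f$. Hence $X\hat\beta=f\in V_S$. The error is $\|P_Su-\lambda a\|\le2\lambda\sqrt{t_0}$. Every coefficient error is then smaller than $b$, so no active variable is dropped.

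(b) Write $\rho$ as $\frac\zeta2(\|X\beta\|^2-\phi_{\min}\|\beta\|^2)$ plus a sum of even functions of the $\beta_j$. Each has derivative $\max(\lambda\sqrt{\phi_{\max}},\zeta\phi_{\min}t)$ at $t>0$, so $\rho$ is convex.

Let $\beta^o$ be OLS on $S$, and put $\tilde\beta=\beta^o/(1+\zeta)$. At $\tilde\beta$, the gradient of $\frac12\|y-X\beta\|^2+\frac\zeta2\|X\beta\|^2$ is $-X'(P-P_S)u$. Its entries vanish on $S$ and are at most $\lambda\sqrt{\phi_{\max}}$ in size elsewhere.

Next, $\|\beta^o-\beta\|\le\lambda/\sqrt{\phi_{\min}}\le b/4$. Hence $|\tilde\beta_j|\ge b/4=\lambda\sqrt{\phi_{\max}}/(\zeta\phi_{\min})$ on $S$, where the integrand in $\rho$ is zero. Thus $\hat\beta=\tilde\beta$. Its error is at most $\|P_Su\|+\zeta\|X\beta\|\le\lambda+\zeta\sqrt{p\,\phi_{\max}}\,\bar b$.

(c) Let $\lambda'=2\lambda^2\sqrt{\phi_{\max}/\phi_{\min}}$. Since $\|\hat\beta^{ols}-\beta\|\le\lambda/\sqrt{\phi_{\min}}\le b/4$, the weights $1/|\hat\beta^{ols}_j|$ are at most $2/b$ on $S$ and at least $\sqrt{\phi_{\min}}/\lambda$ elsewhere. The minimizer $\tilde\beta$ restricted to $S$ satisfies

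$$\|X\tilde\beta-P_Sy\|\le\frac{2\lambda'\sqrt p}{b\sqrt{\phi_{\min}}}\le\lambda.$$

For $j\notin S$ it follows that $|x_j'(y-X\tilde\beta)|\le2\lambda\sqrt{\phi_{\max}}=\lambda'\sqrt{\phi_{\min}}/\lambda$. Hence $\hat\beta=\tilde\beta$. The error is at most $2\lambda$, and each coefficient error is at most $b/2$. ∎

We use four standard facts. In the first three, $Z$ has i.i.d. $N(0,1)$ entries.

- **(G1)** If $Z$ is $k\times l$ with $k\ge l$, its singular values are within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** If $Z$ has $l$ columns and $W$ is fixed, then $\|WZ\|\le\|W\|_F+\|W\|(\sqrt l+t)$ with probability at least $1-e^{-t^2/2}$.
- **(G3)** If $Z$ is $j\times i$ with $i\ge j\ge2$ and $q=i-j+1$, its pseudoinverse satisfies $\Pr(\|Z^\dagger\|\ge t)\le(e\sqrt i/(qt))^q$.
- **(G4)** Let $G$ be the Gram matrix of $l$ i.i.d. $N(0,\Phi)$ vectors with $\operatorname{tr}\Phi=1$. For $t\le1$, $\Pr(\|G-I\|>t)\le2\cdot9^l\exp(-ct^2/\|\Phi\|)$.

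Facts (G1) and (G2) follow from Gordon's inequalities and Gaussian concentration. Fact (G4) is Bernstein's inequality on a $1/4$-net. See Vershynin (2018) for these tools. Fact (G3) is from Halko, Martinsson and Tropp (2011, Proposition A.3).

Under Assumption 2.1 the columns of $X$ are i.i.d. $N(0,\Gamma)$, where $\Gamma_{ik}=\min(i,k)$. The eigenvalues of $\Gamma$ are

$$\gamma_i=\Big(4\sin^2\frac{(2i-1)\pi}{4n+2}\Big)^{-1}\in\Big[\frac{cn^2}{i^2},\frac{Cn^2}{i^2}\Big].$$

Let $O$ be the set of the first $\lfloor p/2\rfloor$ predictors. Put $Q=I_n-P_O$, $\tau^2=\operatorname{tr}(Q\Gamma Q)$ and $\Psi=Q\Gamma Q/\tau^2$. In Lemmas A.1 to A.4, Assumption 2.1 holds and $p$ is sufficiently large.

**Lemma A.1** *(a) With probability at least $1-Ce^{-cp}$, we have $cn^2/p\le\phi_{\min}\le\phi_{\max}\le Cn^2p$ and*

$$\tau^2\le Cn^2/p,\qquad\|\Psi\|\le C/p,\qquad\operatorname{tr}\Psi^2\ge c/p. \tag{5}$$

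*(b) With probability at least $1-C/p$, we have $\prod_{i<p}\kappa_i\le e^{Cp}$ and $\|P\mu\|\le Cp^{3/2}$.*

**Proof.** In an eigenbasis of $\Gamma$, write $X=\Gamma^{1/2}Z$. Let $Z^{(j)}$ be the first $j$ rows of $Z$, and let $H_j$ be $X$ with its first $j$ rows removed. By (G1) and (G2), with probability at least $1-Ce^{-cp}$,

$$\phi_{\min}\ge\gamma_{4p}\,p/4,\qquad\|Z^{(p)}\|\le3\sqrt p,\qquad\|H_j\|\le\frac{Cn\sqrt p}{j+1}\quad(0\le j<p).$$

This gives the bounds on $\phi_{\min}$ and on $\phi_{\max}=\|H_0\|^2$.

Suppose the submatrix $Z^{(j)}_A$ has full row rank. For $h\in\mathbb R^n$, subtracting $X_A(Z_A^{(j)})^\dagger h_{\le j}$ from $\Gamma^{1/2}h$ cancels its first $j$ coordinates. Hence

$$\|(I_n-P_A)\Gamma^{1/2}h\|\le\|(\Gamma^{1/2}h)_{>j}\|+\|H_j\|\,\|(Z_A^{(j)})^\dagger\|\,\|h_{\le j}\|. \tag{6}$$

(a) Take $A=O$ and $j=\lfloor p/8\rfloor$. By (G1), $\|(Z_O^{(j)})^\dagger\|\le C/\sqrt p$ outside an event of probability $2e^{-cp}$. Then (6) gives $\|Q\Gamma Q\|\le Cn^2/p^2$. By interlacing, the $i$th eigenvalue of $Q\Gamma Q$ is at most $\gamma_i$, and it is at least $\gamma_{2p}$ for $i\le p$. Thus $cn^2/p\le\tau^2\le Cn^2/p$ and $\operatorname{tr}[(Q\Gamma Q)^2]\ge cn^4/p^3$. This proves (5).

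(b) For $|A|=i\ge4$, take $j=\lfloor i/2\rfloor$. By (G3),

$$\|(Z_A^{(j)})^\dagger\|\le2e\,(ep/i)^4/\sqrt i$$

except with probability $(i/(ep))^{2i}$. There are at most $(ep/i)^i$ sets of size $i$, so the total exceptional probability is at most $\sum_{4\le i<p}(i/(ep))^i\le C/p$.

Applying (6) with $h=Z\beta$ gives $\|(I_n-P_A)X\|\le C(n\sqrt p/i)(p/i)^{9/2}$. The Schur complement that defines $\kappa_i$ has smallest eigenvalue at least $\phi_{\min}$. Hence $\kappa_i\le C(p/i)^{11}$ for $i\ge4$. For $i\le3$ use $\kappa_i\le\phi_{\max}/\phi_{\min}\le Cp^2$. Since $p^p/p!\le e^p$, the product is at most $e^{Cp}$.

Finally, each $x_j'\mu$ is a sum of martingale differences with variance at most $n^2$. So $\|X'\mu\|^2\le p^2n^2$ with probability at least $1-1/p$, and then $\|P\mu\|^2\le\|X'\mu\|^2/\phi_{\min}\le Cp^3$. ∎

For $j\notin O$ put $z_j=Qx_j/\tau$. Given $X_O$, these vectors are i.i.d. $N(0,\Psi)$. The next lemma supplies a pool $J$ of proxies, and layers $I_d$ through which the signal will pass.

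**Lemma A.2** *There are absolute constants $\Delta,\eta\in(0,1/20]$, with $2\Delta^3\le\eta$, for which the following holds. Fix an integer $m\ge2$, and put $\omega=\eta/\sqrt m$ and $D_*=\lfloor cp/m^2\rfloor$. There are disjoint sets $J,I_0,\dots,I_{D_*}\subset O^c$, with $|I_d|=m$, such that with probability at least $1-C_me^{-c_mp}$:*

*(i) the Gram matrix of the $z_j$ in all these sets is within $\Delta$ of the identity;*

*(ii) the Gram matrix of the $z_j$ in $\bigcup_dI_d$ is within $\omega$ of the identity;*

*(iii) with $g_d=m^{-1/2}\sum_{i\in I_d}z_i$, for every $d<D_*$ and $k\in I_d$,*

$$\sum_{j\in J}\big(\langle z_j,z_k\rangle\langle z_j,g_{d+1}\rangle\big)_+\ge8\eta.$$

**Proof.** Condition on an $X_O$ that satisfies (5). Let $|J|=\lfloor ap\rfloor$, with $a<1/8$ to be chosen, and let the layers contain at most $ap$ predictors in total. By (G4), (i) holds with $\Delta=C_1\sqrt a$ outside an event of probability $2e^{-ap}$. Here $C_1$ does not depend on $a$.

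For (iii), the vectors $\Psi^{1/2}z_k$ and $\Psi^{1/2}g_{d+1}$ are i.i.d. $N(0,\Psi^2)$, and $\|\Psi^2\|/\operatorname{tr}\Psi^2\le C/p$. By (G4), their Gram matrix has eigenvalues between $\frac12\operatorname{tr}\Psi^2$ and $\frac32\operatorname{tr}\Psi^2$ with probability at least $1-Ce^{-cp}$.

Given the layers, this Gram matrix is the covariance of the i.i.d. centered Gaussian pairs $(\langle z_j,z_k\rangle,\langle z_j,g_{d+1}\rangle)$, $j\in J$. Each product therefore exceeds $\operatorname{tr}\Psi^2\ge c/p$ with probability at least an absolute constant. By the Chernoff bound, the sum in (iii) is at least $8c_1a$ outside an event of probability $e^{-cap}$. Here $c_1$ does not depend on $a$. Take a union bound over $k$.

Set $\eta=c_1a$, and choose $a$ so small that $\Delta,\eta\le1/20$ and $2C_1^3a^{3/2}\le c_1a$. Finally, choose the constant in $D_*$ so that $m(D_*+1)$ is at most a sufficiently small multiple of $\omega^2p$. Then (ii) follows from (G4). ∎

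Let $\Pi_A$ project on the span of $\{z_j:j\in A\}$. A *$T$-chain* is a sequence in which each vector is $\Pi_A$ of its predecessor, for some $A$ with $T\subset A\subset J\cup\bigcup_dI_d$. A $T$-chain remains one if it is multiplied by a scalar, or shifted by a fixed vector in the span of $\{z_j:j\in T\}$. In the next lemma, coefficients refer to the vectors $z_j$.

**Lemma A.3** *Suppose (i)–(iii) hold. Let $0\le d\le D\le D_*$, $k\in I_d$ and $T\subset(I_0\cup\dots\cup I_d)\setminus\{k\}$. There is a $T$-chain from $z_k$ to $\Pi_Tz_k$ such that:*

- *it has at most $3m^{D-d}-2$ steps, and length at least $\frac12(m\omega)^{D-d}$;*
- *all coefficients on $T$ have size at most $1/4$;*
- *all nonzero coefficients outside $T$ have size at least $\eta\,\omega^{D-d}/\sqrt p$.*

**Proof.** By (i), if $k\notin A$ then $\|\Pi_Az_k\|\le\Delta/\sqrt{1-\Delta}$. So $\Pi_Az_k$, and any further projection of it, has norm and coefficients at most $1/16$.

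We use backward induction on $d$. For $d=D$, take the single step from $z_k$ to $\Pi_Tz_k$. Its length is at least $\sqrt{1-\Delta}\ge1/2$. Now let $d<D$ and write $g=g_{d+1}$.

*Step 1: replace $z_k$ by proxies.* Let $J_k$ be the set of $j\in J$ with a positive term in (iii), and let $G$ be the Gram matrix on $T\cup J_k$. Let $U$ and $W$ be the vectors of inner products of these $z_j$ with $g$ and with $z_k$. By (i), $\|U\|,\|W\|\le\Delta$ and $\|G^{-1}-I\|\le2\Delta$. By (ii), $\|U_T\|,\|W_T\|\le\omega$. Therefore

$$\langle g,\Pi_{T\cup J_k}z_k\rangle=U'G^{-1}W\ge8\eta-\omega^2-2\Delta^3\ge6\eta.$$

While some predictor in $J_k$ has a coefficient smaller than $\eta/\sqrt p$ in size, remove it and project again. Each removal changes the projection by at most $\eta\sqrt{(1+\Delta)/p}$. The changes are mutually orthogonal, and there are at most $p$ of them.

The result is $w=\Pi_{T\cup J'}z_k$ for some $J'\subset J_k$, with all coefficients on $J'$ at least $\eta/\sqrt p$ in size. Since $\|g\|\le\sqrt{1+\Delta}$, we have $\langle g,w\rangle\ge4\eta$. The first step of the chain goes from $z_k$ directly to $w$.

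*Step 2: pass to the next layer.* Put $a_i=\langle z_i,w\rangle$ for $i\in I_{d+1}$. Then $\sum|a_i|\ge\sqrt m\,\langle g,w\rangle\ge4m\omega$. List the indices with $|a_i|\ge2\omega$ as $i_1,\dots,i_\nu$, in increasing order of $|a_i|$. The others contribute at most $2m\omega$, so $\sum_l|a_{i_l}|\ge2m\omega$.

Let $T_l=T\cup\{i_{l+1},\dots,i_\nu\}$ and $w_l=\Pi_{T_l}w$. By (ii), for $i\in T_l\setminus T$ the coefficient of $z_i$ in $w_l$ differs from $a_i$ by at most

$$2\omega\|w\|\le\omega/8\le|a_i|/16. \tag{7}$$

The second step of the chain goes from $w$ to $w_0$.

*Step 3: remove the new predictors, smallest first.* Write $w_{l-1}=\theta_lz_{i_l}+h_l$, with $h_l$ in the span indexed by $T_l$. Take the inductive chain for $(i_l,T_l)$, multiply it by $\theta_l$ and add $h_l$. It leads from $w_{l-1}$ to $w_l$. Joining these chains for $l=1,\dots,\nu$ leads to $w_\nu=\Pi_Tz_k$.

*Verification.* The number of steps is at most $2+m(3m^{D-d-1}-2)\le3m^{D-d}-2$. By (7), $|\theta_l|\ge\omega$ and $\sum_l|\theta_l|\ge m\omega$. The second inequality gives the length bound. Coefficients on $T$ never exceed $\frac1{16}+\frac1{16}\cdot\frac14<\frac14$.

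While $i_l$ is being removed, each waiting index $i\in T_l\setminus T$ has a coefficient of size at least

$$\tfrac{15}{16}|a_i|-\tfrac14\cdot\tfrac{17}{16}|a_{i_l}|\ \ge\ \tfrac12|a_i|\ \ge\ \omega.$$

Nonzero coefficients outside $T_l$ have size at least $|\theta_l|\,\eta\omega^{D-d-1}/\sqrt p\ge\eta\omega^{D-d}/\sqrt p$. ∎

**Lemma A.4** *Fix $m\ge2$. With probability at least $1-C_me^{-c_mp}$, for all integers $0\le D\le D_*$ and all $0<b\le\bar b<\infty$ such that*

$$\omega^Dn\bar b\ge C\sqrt p\,(nb+p), \tag{8}$$

*we have $R(\Theta(b,\bar b))\ge(\eta\sqrt m)^D/16$.*

**Proof.** Work on the events of Lemmas A.1(a) and A.2. Let $v_0,\dots,v_L$ be the chain of Lemma A.3 with $d=0$ and $T=\emptyset$. Then $v_L=0$ and $\|v_k\|\le2$. Put

$$M=\bar b\sqrt{\phi_{\min}}/8\ge cn\bar b/\sqrt p,\qquad f_k=Mv_k+\frac{\bar b}2\sum_{j\in O}x_j.$$

Each increment is orthogonal to $V_O$ and to the $z_j$ used in that step, hence also to the corresponding $x_j$. So the $f_k$ define a projection chain.

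In terms of the columns of $X$, all coefficients of $Mv_k$ have size at most $2M/\sqrt{\phi_{\min}}=\bar b/4$. The coefficients of $f_k$ on $O$ therefore lie in $[\bar b/4,3\bar b/4]$, and $b\le\bar b/4$ by (8). Its other nonzero coefficients have size at least

$$\frac{M\eta\,\omega^D}{\tau\sqrt p}\ge\frac{cM\omega^D}n\ge b,$$

by (5) and (8). Thus the chain lies in $\Theta(b,\bar b)$.

Condition (8) also gives $M\omega^D\ge240p$, so $10p(L+1)\le30p\,m^D\le M(m\omega)^D/8$. The length is at least $M(m\omega)^D/2$, and $\|f_0-f_L\|\le2M$. Theorem 2.5 yields $r\ge(m\omega)^D/16$, and $m\omega=\eta\sqrt m$. ∎

**Proof of Theorem 2.1.** For (a), apply Lemma A.4 with $m=\lceil4/\eta^2\rceil$, $D=D_*$ and $\bar b$ large enough for (8). Since $\Theta(b,\bar b)\subset\Theta(b,\infty)$, we get $R(\Theta(b,\infty))\ge2^{D_*}/16\ge e^{cp}$.

For (b) and (c), work on the events of Lemma A.1. Given $\mathcal X$, $\|P\xi\|^2\le p^3$ with probability at least $1-p^{-2}$. Then $\|Pu\|\le\lambda:=Cp^{3/2}$. Substitute this value, $t_0=6^p\prod\kappa_i\le e^{Cp}$, $\phi_{\min}\ge cn^2/p$ and $\phi_{\max}\le Cn^2p$ into the three parts of Theorem 2.7. ∎

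**Proof of Theorem 2.2.** If $p=o(\log n)$, then $e^{Cp}=n^{o(1)}$ and eventually $n^{-\delta_2}\ge e^{Cp}/n$. The first bound in Theorem 2.1(b) gives the claim.

Let $p/\log n\to\infty$. The second bound in Theorem 2.1(b) gives $R(\Theta_n)\le Cp^4n^{\delta_2-\delta_1}$ with probability tending to one.

For the lower bound, fix $m>\eta^{-2}$. Eventually $n^{1-\delta_2}\ge p$, so (8) holds with

$$D=\Big\lfloor\frac{(\delta_2-\delta_1)\log n-\log(2C\sqrt p)}{\log(\sqrt m/\eta)}\Big\rfloor.$$

As $D=O(\log n)$, eventually $D\le D_*$. By Lemma A.4, with probability tending to one,

$$\frac{\log R(\Theta_n)}{\log n}\ge(\delta_2-\delta_1)\frac{\log(\eta\sqrt m)}{\log(\sqrt m/\eta)}-o(1).$$

The constant $\eta$ does not depend on $m$, so the ratio of logarithms can be made arbitrarily close to one. ∎

### A.2 Proofs in Section 3

**Proof of Corollary 3.1.** Build the chain of Lemma A.4 from the $s$ random walks. Its members have at most $s$ nonzero entries. Theorem 2.5 applies with $q\le s$ and places no condition on $\mu$ or on the other columns. ∎

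**Proof of Theorem 3.2.** Apply Gram–Schmidt to the first $s$ columns, giving $X_{[s]}=[q_1,\dots,q_s]\,U$ with $U$ upper triangular. By Bartlett's decomposition, the entries of $U$ are independent, and those above the diagonal are $N(0,1)$. By (G1), the singular values of $U$ lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/32}$.

Let $m=\lceil504\sqrt n\rceil$. For $k+m\le s$, put $F=\{k+1,\dots,k+m\}$ and $h=(U_{FF}')^{-1}U_{kF}'$. The vector $q_k-\sum_{i\in F}h_iq_i$ spans the orthogonal complement of $V_{[k+m]\setminus\{k\}}$ in $V_{[k+m]}$. Hence

$$P_{[k+m]\setminus\{k\}}\,q_k=\sum_{i=k}^{k+m}a_{ki}q_i,\qquad a_{ki}=\frac{h_i}{1+\|h\|^2}\quad(i\in F). \tag{9}$$

On the event above, $\|h\|\le4$. Given $U_{FF}$ with norm at most $2\sqrt n$, the density of $h$ is at most $n^{m/2}$. An $\ell_1$ ball of radius $t$ in $\mathbb R^m$ has volume at most $(2et/m)^m$. So $\|h\|_1\ge m/(2e^2\sqrt n)$ outside an event of probability $e^{-m}$. After a union bound over $k$, with the probability stated in the theorem,

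$$\sum_{i\in F}|a_{ki}|\ge\frac m{34e^2\sqrt n}\ge2\qquad\text{for all }k\le s-m.$$

We show by backward induction that there is a chain from $q_k$ to $0$, of length at least $2^{\lfloor(s-k)/m\rfloor}$, that projects only on sets between $[k-1]$ and $[s]$.

If $k+m>s$, project on $V_{[k-1]}$. Otherwise, first take the step (9). Then, for $i=k+m,\dots,k+1$ in turn, run the chain for $q_i$, multiplied by $a_{ki}$ and shifted by $\sum_{l=k}^{i-1}a_{kl}q_l\in V_{[i-1]}$. Finally project on $V_{[k-1]}$. The length is at least $2\cdot2^{\lfloor(s-k-m)/m\rfloor}$, which completes the induction.

Multiply the chain for $q_1$ by $M$. For large $M$ it lies in $\Theta_s(b,\infty)$. Letting $M\to\infty$ in Theorem 2.5 gives

$$r\ge\tfrac12\,2^{\lfloor(s-1)/m\rfloor}\ge\tfrac14\,2^{s/m},$$

and $m\le505\sqrt n$. ∎

**Proof of Theorem 3.4.** Condition on $\mathcal X$ and put $d=X(\beta^{(1)}-\beta^{(2)})=n^{-\delta}v$. By (4), $\|d\|\to^p\infty$ and

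$$\chi:=\sum_{j=1}^2\frac{|x_j'v|}{\|x_j\|\,\|v\|}=O_p(n^{-1/2}).$$

Let $E_j$ be the set of noise vectors $\xi$ for which the $j$th event of the theorem occurs and $\|P_{\{1,2\}}\xi\|^2\le\|d\|^{1/2}$. Take $\xi_j\in E_j$, with errors of fit $\varepsilon_j\in V_{\{j\}}$, and put $h=\varepsilon_1-\varepsilon_2$. Adding the two optimality conditions gives $\langle\xi_1-\xi_2-h,\ d+h\rangle\ge0$. Therefore

$$\langle\xi_1-\xi_2,d\rangle\ge\langle h,d\rangle-\tfrac14\|P_{\{1,2\}}(\xi_1-\xi_2)\|^2\ge-r_n\chi\|d\|-\|d\|^{1/2}.$$

So $E_1$ and $E_2$ lie in opposite half-spaces that overlap in a slab of width at most $r_n\chi+\|d\|^{-1/2}$. Their Gaussian measures sum to at most one plus this width. The same bound is trivial if either set is empty.

By Markov's inequality, the restriction on $\|P_{\{1,2\}}\xi\|$ removes probability at most $2\|d\|^{-1/2}$ from each event. The two conditional probabilities thus sum to at most $1+r_n\chi+5\|d\|^{-1/2}=1+o_p(1)$. They also sum to at most 2, so taking expectations completes the proof. ∎
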